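# When do a discretely observed diffusion with known copula and an independent sample have the same exact asymptotics?

Claude

*Autonomous unpublished manuscript*

We compare $n$ equidistant observations of a stationary scalar diffusion, with known copula and unknown continuous marginal distribution, with $n$ independent observations from that distribution. The copula comes from a diffusion with locally smooth coefficients, and no smoothness is required of the unknown marginal. We prove that an explicit Fisher information of the copula is finite if and only if, for every class of distributions and every loss with values in $[0,1]$, the minimax risk tends to 0 (or to 1) in one experiment exactly when it does in the other. All asymptotic minimax constants in probability then coincide. For unit volatility, the condition holds if the drift is one-sided Lipschitz and both boundaries are entrance boundaries. It fails if the drift is globally Lipschitz on the line. Whenever the empirical distribution function is $\sqrt n$-consistent, the equivalence holds after withholding the values of an arbitrarily small fraction of extreme observations. We also prove asymptotic equivalence in Le Cam's sense, up to $o(n)$ additional observations, on Kolmogorov balls of radius $o(n^{-1/2})$ with fixed tails.

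*Keywords:* asymptotic equivalence; contiguity; copula; diffusion processes; exact asymptotics; logarithmic Sobolev inequality; minimax risk; ranks

## 1. Introduction

Butucea and Neumann (2005) asked whether knowledge of the dependence in a discretely observed diffusion helps in estimating its marginal density. They fixed one diffusion and applied quantile transforms to it, so that the copula is known and the marginal is not. They found that the minimax constants for $L_2$-loss on Sobolev classes and for $L_\infty$-loss on Hölder classes are those of independent and identically distributed (i.i.d.) data. Each constant needed its own estimator and its own least favourable family.

We determine when this coincidence is a general principle, valid for every class and every loss. This includes problems whose i.i.d. constant is unknown, so the experiments themselves have to be compared.

Sort an i.i.d. sample, and put it in the time order given by the ranks of an independently simulated trajectory. This requires the copula but not the marginal distribution. We bound the Kullback–Leibler divergence between a true trajectory and this imitation by a weighted Fisher information of the copula. The bound depends neither on the sample size nor on the marginal. For reversible Markov chains with a regular copula density (Assumption 3.1), we obtain four results.

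1. The dependent and the i.i.d. minimax risks satisfy two non-asymptotic inequalities, for every class and every loss with values in $[0,1]$ (Theorem 3.1).
2. The two risks tend to 0 together, and to 1 together, in all such problems if and only if the functional $\tau$ in (3.2) is finite (Theorem 3.2).
3. For trimmed data, the same conclusion needs only $\sqrt n$-consistency of the empirical distribution function (Theorem 3.3).
4. On Kolmogorov balls of radius $o(n^{-1/2})$, each experiment with $n+o(n)$ observations reproduces the other with $n$ observations, up to a vanishing error in total variation. The tails are kept fixed if $\tau=\infty$ (Theorem 3.4).

For diffusions, the finiteness of $\tau$ is decided in the tails. With unit volatility and drift $-x(1+x^2)^{(p-2)/2}$, it holds exactly when $p>2$. It fails for the Ornstein–Uhlenbeck process and for the process of Butucea and Neumann, to which the other three results apply.

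Theorems 3.2 and 3.3 concern the limits 0 and 1, and hence minimax constants in probability. Risks with intermediate limits are identified only locally, by Theorem 3.4. We do not transfer upper bounds for unbounded losses. Nor do we treat models in which the copula varies with the marginal, such as the moving averages of Saavedra and Cao (1999).

Section 2 discusses earlier work. Section 3 states the comparison theorems, and Section 4 applies them to diffusions. All proofs are in Section 5.

## 2. Overview of existing results

The closest general comparison is due to Neumann (1998). He coupled a weakly dependent sample with an i.i.d. one so that the unordered sets differ in $O(\sqrt n\log n)$ points. This transfers results for statistics that are insensitive to such a change, in particular kernel estimators. It gives no lower bound for procedures that use the time order. Butucea and Neumann (2005) obtained such bounds through expansions of likelihood ratios. For a shrinking sampling interval, Amorino and Gloter (2022) identified a regime in which kernel estimators have the i.i.d. rate.

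Diffusions with a prescribed copula were studied by Bibbona *et al.* (2016) and Bu *et al.* (2021). Chen *et al.* (2009) treated efficient estimation at the parametric rate in copula-based Markov models.

Nussbaum (1996) proved that i.i.d. density estimation is asymptotically equivalent to a white noise model. This needs smoothness greater than $1/2$ (Brown and Zhang 1998). Equivalence theorems for the drift of a diffusion include those of Dalalyan and Reiß (2007) and Genon-Catalot and Larédo (2014), for continuous or high-frequency data. Our comparison does not pass through a Gaussian experiment, and it needs no smoothness of the unknown distribution.

Divergences that stay bounded in the sample size are known for broken samples (Bai and Hsing 2005; Jiao *et al.* 2025) and for permutation mixtures (Han and Niles-Weed 2024). There the labels of the observations are hidden. Here the time order is observed, and it is the source of the difficulty.

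Several of our tools are borrowed. Rearrangement by simulated ranks goes back to Iman and Conover (1982). We derive a logarithmic Sobolev inequality for order statistics from that of Gross (1975); see Döring and Stannat (2009) for inequalities of this kind. The use of forward and backward martingales is in the spirit of Lyons and Zheng (1988). Our converse uses the Feldman–Hájek argument for Gaussian limits, much as Jiao *et al.* (2025) do, and Ramsey's theorem in the manner of Moran *et al.* (1985).

## 3. Comparison of the minimax risks

Let $(U_i)$ be a stationary Markov chain with uniform marginal distribution on $(0,1)$ and transition density $c(u,v)$. Put $\ell=\log c$. Subscripts 1 and 2 on a function of $(u,v)$ denote partial derivatives.

**Assumption 3.1.** *The function $c$ is symmetric, positive and continuously differentiable on $(0,1)^2$, and*
$$I(u)=\int_0^1\ell_1(u,v)^2c(u,v)\,dv$$
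*is locally integrable on $(0,1)$.*

This assumption is in force throughout Section 3. It implies reversibility and ergodicity, but no rate of mixing. Define
$$K(\delta)=\int_\delta^{1-\delta}u(1-u)I(u)\,du,\tag{3.1}$$
$$\tau=\iint\big\{u(1-u)\ell_1^2+2(u\wedge v-uv)\ell_1\ell_2+v(1-v)\ell_2^2\big\}\,c\,du\,dv.\tag{3.2}$$
Then $0\le\tau\le4K(0)$. Let $T$ be the transition operator, and let $\rho$ be its norm on the space $L_2^0$ of centred square-integrable functions.

Let $\mathcal C$ be the set of all continuous distribution functions. For $F\in\mathcal C$ we consider three laws on $\mathbb R^n$:

- $Q_{n,F}$ is the law of the observations $X_i=F^{-1}(U_i)$, $1\le i\le n$.
- $P_{n,F}$ is the law of an i.i.d. sample $X_1',\dots,X_n'$ from $F$.
- $S_{n,F}$ is the law of $(X'_{(R_1)},\dots,X'_{(R_n)})$, where $R$ is the rank vector of $(U_1,\dots,U_n)$, taken independent of $X'$.

We omit $F$ when it is uniform on $(0,1)$, and $\mathrm E$ refers to $Q_n$. A random permutation turns $S_{n,F}$ back into $P_{n,F}$. Thus $\{S_{n,F}\}$ and $\{P_{n,F}\}$ are equivalent experiments.

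### 3.1. Entropy bounds

For an interval $A=(a,b)\subseteq(0,1)$, let $H(A)$ be the Hilbert space of absolutely continuous functions $\alpha$ that vanish off $A$, with norm $\|\alpha'\|_2$. Every orthonormal basis $(e_m)$ of $H(A)$ satisfies
$$\sum_me_m(u)e_m(v)=\frac{(u\wedge v-a)(b-u\vee v)}{b-a},\qquad u,v\in A.\tag{3.3}$$
Write $H=H((0,1))$ and
$$D\alpha(u,v)=\alpha(u)\ell_1(u,v)+\alpha(v)\ell_2(u,v),\qquad \xi_n(\alpha)=n^{-1/2}\sum_{i<n}D\alpha(U_i,U_{i+1}).$$
By (3.3), $\tau$ is the squared Hilbert–Schmidt norm of $D:H\to L_2(c)$. The norm of $L_2(c)$ is denoted by $\|\cdot\|_c$.

Let $\mathcal A=(A_1,\dots,A_k)$ be disjoint open subintervals of $(0,1)$, called cells. Let $N_j$ be the number of the $U_i$ in $A_j$, and let $(e_{jm})_m$ be an orthonormal basis of $H(A_j)$. Let $Y$ record the ranks, the cell of each $U_i$, and the values of those $U_i$ that lie in no cell.

Define $Q_n^{\mathcal A}$ by drawing $Y$ from $Q_n$ and filling each cell, in the order prescribed by $Y$, with the order statistics of an independent uniform sample. For the single cell $(0,1)$ this gives $S_n$. Put
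$$\Lambda=\frac{dQ_n}{dQ_n^{\mathcal A}},\qquad h(Y)=\mathrm E[\log\Lambda\mid Y],\qquad \Xi=\sum_{j:\,N_j\ge1}\frac{n|A_j|}{N_j}\sum_m\xi_n(e_{jm})^2.$$
A superscript $\mathcal A$ indicates moments under $Q_n^{\mathcal A}$.

**Lemma 3.1.** *We have $h(Y)\le\mathrm E[\Xi\mid Y]$. For every bounded, continuously differentiable $\chi$,*
$$\operatorname{var}^{\mathcal A}\big(\chi(\log\Lambda)\mid Y\big)\le2\,\mathrm E^{\mathcal A}\big[\chi'(\log\Lambda)^2\,\Xi\mid Y\big].$$

**Lemma 3.2.** *For $\alpha\in H$ we have $\mathrm E\xi_n(\alpha)^2\le4\int\alpha^2I$. If $\tau<\infty$, then $T$ is Hilbert–Schmidt, $\rho<1$, and*
$$\mathrm E\xi_n(\alpha)^2\le\frac{3\|D\alpha\|_c^2}{1-\rho}.$$

**Proposition 3.1.** *Let $\mathcal A$ consist of one cell $A$. Suppose that $\bar A\subset(0,1)$, or that $A=(0,1)$ and $\tau<\infty$. Then $Q_n$ and $Q_n^{\mathcal A}$ are mutually contiguous.*

### 3.2. Risk bounds over arbitrary classes

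A *decision problem* consists of a class $\mathcal F_n\subseteq\mathcal C$, a measurable space of actions, and a loss with values in $[0,1]$ that is measurable in the action. All three may depend on $n$. Let $r_n^{\rm dep}$ and $r_n^{\rm iid}$ be the minimax risks, over randomized rules, in the experiments $\{Q_{n,F}\}$ and $\{P_{n,F}\}$.

**Theorem 3.1.** *For all $n$ and all $F\in\mathcal C$,*
$$\mathrm{KL}(Q_{n,F}\,\|\,S_{n,F})\le4K(0).$$
*Moreover, let $0\le\delta\le1/(4n)$ and*
$$\Phi(s)=2n\delta+\frac{4K(\delta)+2}{\log(1/s)},\qquad \Phi(0)=2n\delta,\quad\Phi(1)=\infty.$$
*Then every decision problem satisfies*
$$r_n^{\rm dep}\le\Phi(r_n^{\rm iid}),\qquad 1-r_n^{\rm dep}\le\Phi(1-r_n^{\rm iid}).\tag{3.4}$$

The first inequality in (3.4) transfers upper bounds. It is obtained by applying an i.i.d. rule to randomly permuted data, which does not use the copula. The second transfers lower bounds, and it covers rules that use both the copula and the time order.

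**Theorem 3.2.** *The following statements are equivalent.*

(i) $\tau<\infty$.

(ii) $\sup_n\mathrm{KL}(Q_n\|S_n)<\infty$.

(iii) *$Q_n$ and $S_n$ are mutually contiguous.*

(iv) *For every sequence of decision problems,*
$$r_n^{\rm dep}\to0\iff r_n^{\rm iid}\to0,\qquad r_n^{\rm dep}\to1\iff r_n^{\rm iid}\to1.\tag{3.5}$$

*If $\tau=\infty$, then the total variation distance $\|Q_n-S_n\|$ tends to 1, and there are decision problems with $r_n^{\rm dep}\to0$ and $r_n^{\rm iid}\to1$.*

The problems in the last assertion are constructed for the purpose: they ask for a typical trajectory. They do not show that a classical constant changes when $\tau=\infty$.

To express (3.5) in terms of constants, fix any class $\mathcal F$, any non-negative loss $d(\hat\theta,F)$ and any rate $\psi_n>0$. Put
$$r_n(t)=\inf_{\hat\theta}\sup_{F\in\mathcal F}\Pr\nolimits_F\{d(\hat\theta,F)>t\psi_n\},$$
$$\overline\kappa=\inf\{t:r_n(t)\to0\},\qquad \underline\kappa=\sup\{t:r_n(t)\to1\}.$$

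**Corollary 3.1.** *If $\tau<\infty$, then $\overline\kappa$ and $\underline\kappa$ are the same for dependent and for i.i.d. data. If they have a common finite value $\kappa$, then in both experiments*
$$\inf_{\hat\theta}\sup_{F\in\mathcal F}\mathrm E_F\,w\big(d(\hat\theta,F)/\psi_n\big)\to w(\kappa)$$
*for every bounded, continuous, non-decreasing $w$.*

The sup-norm constant of Korostelev and Nussbaum (1999) is one instance. The corollary applies equally to $L_p$-losses, Besov classes, shape constraints and functionals, whether or not the constants have been computed.

For $0<\varepsilon<1/2$, put $m_1=\lceil\varepsilon n\rceil$ and $m_2=n+1-m_1$. The *$\varepsilon$-trimmed data* are all $n$ ranks together with the order statistics $X_{(m_1)},\dots,X_{(m_2)}$. Let $\hat F_n$ be the empirical distribution function of $U_1,\dots,U_n$.

**Theorem 3.3.** *The laws of the $\varepsilon$-trimmed data under $Q_n$ and $S_n$ are mutually contiguous for every $\varepsilon$ if and only if*
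$$\hat F_n(u)-u=O_P(n^{-1/2})\qquad\text{for every }u\in(0,1).\tag{3.6}$$
*In that case (3.5) holds for all decision problems when both experiments are $\varepsilon$-trimmed.*

Condition (3.6) holds if $\rho<1$, or if the strong mixing coefficients are summable.

### 3.3. Local asymptotic equivalence

The deficiency of an experiment $\{P_F\}$ with respect to $\{Q_F\}$ is $\inf_M\sup_F\|MP_F-Q_F\|$, where $M$ runs over Markov kernels. Fix $F_n\in\mathcal C$, a sequence $\gamma_n=o(n^{-1/2})$, and an open interval $A$ with $\bar A\subset(0,1)$. Let
$$\mathcal F_n=\{F\in\mathcal C:\ \|F-F_n\|_\infty\le\gamma_n,\ \ F(x)=F_n(x)\text{ whenever }F_n(x)\notin A\}.\tag{3.7}$$

**Theorem 3.4.** *There are integers $n'=n+o(n)$ such that, over $\mathcal F_n$, the deficiency of $\{P_{n',F}\}$ with respect to $\{Q_{n,F}\}$ and the deficiency of $\{Q_{n',F}\}$ with respect to $\{P_{n,F}\}$ both tend to 0. If $\tau<\infty$, the last restriction in (3.7) may be dropped.*

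Apart from the restriction on the tails, (3.7) constrains only the distribution function. Its members may be far apart in Hellinger distance, or even mutually singular. It contains the usual lower-bound families, built on a fixed central interval from disjoint perturbations with integral zero and $L_1$-norm at most $\gamma_n$. The family behind Theorem 3.2 of Butucea and Neumann (2005) is of this kind.

## 4. Application to diffusion processes

Consider a scalar diffusion with drift in $C^1$ and positive volatility $\sigma\in C^2$. The increasing transformation $x\mapsto\int^x1/\sigma$ preserves its copula and makes the volatility equal to 1. We therefore work with
$$dZ_t=b(Z_t)\,dt+dW_t.\tag{4.1}$$

**Assumption 4.1.** *The process $Z$ is a stationary solution of (4.1) on an open interval $J$ whose endpoints are inaccessible, and $b\in C^1(J)$.*

Let $f_0\propto\exp(2\int b)$ and $F_0$ be its marginal density and distribution function. Fix $\Delta>0$ and put $U_i=F_0(Z_{i\Delta})$.

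**Theorem 4.1.** *Suppose that Assumption 4.1 holds.*

(a) *Assumption 3.1 holds.*

(b) *Suppose that $b'\le L$ for some $L\ge0$. Then*
$$K(\delta)\le\frac{2(1+L\Delta)^2}{\Delta}\int_{\{\delta<F_0<1-\delta\}}\frac{F_0(1-F_0)}{f_0}\,dx.\tag{4.2}$$
*In particular, $\tau<\infty$ if both endpoints are entrance boundaries. As $\delta\to0$, we have $K(\delta)=O(\log(1/\delta))$ if the generator has a spectral gap, and $K(\delta)=o(\log(1/\delta))$ if it has compact resolvent.*

(c) *If $J=\mathbb R$ and $b'$ is bounded, then $\tau=\infty$.*

The condition on the boundaries in (b) is equivalent to finiteness of Kemeny's constant (Pinsky 2019). Theorem 3.2 thus gives full equivalence for the double-well drift $x-x^3$, and for Wright–Fisher diffusions with inaccessible boundaries. For $b(x)=-x(1+x^2)^{(p-2)/2}$ with $p>0$, parts (b) and (c) show that $\tau<\infty$ exactly when $p>2$.

When $\tau=\infty$, we can take $\delta=n^{-2}$ in (3.4). Suppose that $b'\le L$. With compact resolvent, every i.i.d. statement $r_n^{\rm iid}\le n^{-a}$ or $r_n^{\rm iid}\ge1-n^{-a}$, for some $a>0$, gives the corresponding limit for the diffusion. With a spectral gap, it suffices that the statement holds eventually for every $a$.

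For the Ornstein–Uhlenbeck process, (4.2) gives $K(n^{-2})=O(\log\log n)$. For the process of Butucea and Neumann, whose stationary density has exponential tails, it gives $K(n^{-2})=O(\log n)$. Both processes satisfy (3.6).

## 5. Proofs

The letter $C$ denotes finite constants that do not depend on $n$. We write $q_n(u)=\prod_{i<n}c(u_i,u_{i+1})$, so that
$$\sqrt n\,\xi_n(\alpha)=\sum_i\alpha(U_i)\,\partial_i\log q_n(U).$$

### 5.1. Proofs of the entropy bounds

**Proof of Lemma 3.1.** Fix $Y$. For a non-empty cell $A_j=(a,b)$, take independent standard normal vectors $z_1,\dots,z_{N_j+1}$ in $\mathbb R^2$. Put
$$\eta_r=|z_r|^2/2,\qquad \Sigma_j=\sum_r\eta_r,\qquad t_r=(\eta_1+\dots+\eta_r)/\Sigma_j,\qquad u_r=a+(b-a)t_r.$$
The $\eta_r$ are standard exponential. Hence $u_1,\dots,u_{N_j}$ are uniform order statistics on $A_j$ that are independent of $\Sigma_j$, and $1/\Sigma_j$ has mean $1/N_j$. Doing this independently in all cells represents $Q_n^{\mathcal A}(\cdot\mid Y)$ as the image of a standard Gaussian measure $\gamma$.

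Since $\partial t_r/\partial\eta_p=(1_{\{p\le r\}}-t_r)/\Sigma_j$, the gradients in the Gaussian variables satisfy
$$\nabla u_r\cdot\nabla u_s=\frac{2(b-a)^2}{\Sigma_j}(t_r\wedge t_s-t_rt_s)=\frac{2|A_j|}{\Sigma_j}\sum_me_{jm}(u_r)e_{jm}(u_s),$$
by (3.3). Given $Y$, the function $\Lambda$ is proportional to $q_n$. Therefore
$$|\nabla\log\Lambda|^2=2\sum_{j:\,N_j\ge1}\frac{n|A_j|}{\Sigma_j}\sum_m\xi_n(e_{jm})^2.$$
Integrating out the $\Sigma_j$ turns the right-hand side into $2\Xi$.

The two assertions are now the Gaussian logarithmic Sobolev and Poincaré inequalities,
$$\int g\log g\,d\gamma\le\tfrac12\int g|\nabla\log g|^2d\gamma\quad\Big(\text{for }\int g\,d\gamma=1\Big),\qquad \operatorname{var}_\gamma g\le\int|\nabla g|^2d\gamma.$$
They require $\sqrt\Lambda$ and $\chi(\log\Lambda)$ to belong to the Gaussian Sobolev space. These functions are $C^1$ off the sets $\{z_r=0\}$. Those sets have codimension two, so almost every line parallel to a coordinate axis misses them. The functions therefore belong to that space whenever the asserted upper bounds are finite. □

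We shall often use the following inequality. For measurable $\phi$ with values in $[0,1]$ and $t>0$,
$$t\,\mathrm E[\phi\mid Y]\le h(Y)+\log\mathrm E^{\mathcal A}[e^{t\phi}\mid Y]\le h(Y)+e^t\,\mathrm E^{\mathcal A}[\phi\mid Y].\tag{5.1}$$
The first step is the variational inequality for entropy. The second uses $e^{t\phi}\le1+e^t\phi$.

**Proof of Lemma 3.2.** We have $\int|c_1(u,v)|\,dv\le I(u)^{1/2}$, which is locally integrable. Since $\int c(u,v)\,dv=1$, Fubini's theorem gives $\int c_1(u,v)\,dv=0$ for almost every $u$.

We may assume that $\int\alpha^2I<\infty$. Then $\sum_i\alpha(U_i)\ell_1(U_i,U_{i+1})$ is a martingale whose increments have variance $\int\alpha^2I$. By reversibility, the same holds for $\sum_i\alpha(U_{i+1})\ell_2(U_i,U_{i+1})$ in reversed time. The two sums add up to $\sqrt n\,\xi_n(\alpha)$, which proves the first bound.

If $\alpha$ has compact support in $(0,1)$, integration by parts gives
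$$\mathrm E[D\alpha(U_1,U_2)\mid U_1=u]=\int\alpha(v)c_2(u,v)\,dv=-T\alpha'(u).\tag{5.2}$$
Let $\tau<\infty$. Then $D$ is bounded, so (5.2) extends to $H$. The map $\alpha\mapsto\alpha'$ is an isometry of $H$ onto $L_2^0$. Thus $D\alpha$ is centred, and the squared Hilbert–Schmidt norm of $T$ on $L_2^0$ is at most $\tau$.

If $T\phi=\pm\phi$ with $\phi\in L_2^0$, then $\phi(U_2)=\pm\phi(U_1)$ almost surely. As $c>0$, this forces $\phi=0$. Since $T$ is compact and self-adjoint, $\rho<1$.

Finally, for centred $g\in L_2(c)$, the covariance of the sequence $g(U_i,U_{i+1})$ at lag $m\ge1$ is at most $\rho^{m-1}\|g\|_c^2$ in absolute value. Hence
$$\operatorname{var}\Big(n^{-1/2}\sum_{i<n}g(U_i,U_{i+1})\Big)\le\frac{3\|g\|_c^2}{1-\rho}.\tag{5.3}$$
Take $g=D\alpha$. □

Whenever $\rho<1$, the sums in (5.3) are jointly asymptotically normal, with convergent covariances. Indeed, put $\phi=(1-T)^{-1}\mathrm E[g\mid U_1=\cdot\,]$. Then the variables $g(U_i,U_{i+1})+\phi(U_{i+1})-\phi(U_i)$ are stationary ergodic martingale differences (Gordin and Lifšic 1978).

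**Proof of Proposition 3.1.** Let $(e_m)$ be an orthonormal basis of $H(A)$, and put $\Theta_n=\sum_m\xi_n(e_m)^2$. We first show that, for some $C_0$,
$$\limsup_n\mathrm E(\Theta_n-s)_+\le C_0e^{-s/C_0},\qquad s\ge0.\tag{5.4}$$

Consider an array $(\zeta_{n,m})$ with $\sum_m\sup_n\mathrm E\zeta_{n,m}^2<\infty$. Suppose that its finite-dimensional distributions converge, together with second moments, to those of a centred Gaussian sequence. Then $\sum_m\zeta_{n,m}^2$ converges in law, and with its expectation, to the squared norm of a Gaussian vector in a Hilbert space. That squared norm has an exponential moment, so (5.4) holds for $\sum_m\zeta_{n,m}^2$.

If $\tau<\infty$, then $(\xi_n(e_m))$ is such an array. If $\bar A\subset(0,1)$, it is the sum of two such arrays, namely the two martingales in the proof of Lemma 3.2. This proves (5.4).

Let $G=\{N_1\ge n|A|/2\}$. This event is determined by $Y$, and its probability tends to 1 by the ergodic theorem. On $G$ we have $\Xi\le2\Theta_n$, so $\mathrm E[h(Y);G]\le C$. If $\mathrm E^{\mathcal A}\phi_n\to0$, then (5.1) gives $\limsup_n\mathrm E\phi_n\le C/t$ for every $t$. Thus $Q_n$ is contiguous to $Q_n^{\mathcal A}$.

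For the converse, note that $Q_n(\Lambda\ge1/2\mid Y)\ge1/2$. On $\{h(Y)\le M\}$, inequality (5.1) with $t=2M+2$ therefore gives
$$Q_n^{\mathcal A}(\Lambda\ge1/2\mid Y)\ge e^{-2M-2}.$$
Now let $t\ge1$. Choose $\chi$ with $0\le\chi'\le1$, with $\chi'=1$ on $[-2t,-t]$, and with $\chi'=0$ off $[-3t,0]$. The conditional variance of $\chi(\log\Lambda)$ is at least
$$t^2\,Q_n^{\mathcal A}(\Lambda\le e^{-2t}\mid Y)\;Q_n^{\mathcal A}(\Lambda\ge1/2\mid Y).$$
By Lemma 3.1, for every $s\ge0$,
$$t^2e^{-2M-2}\,Q_n^{\mathcal A}(\Lambda\le e^{-2t},\,G,\,h\le M)\le4\,\mathrm E^{\mathcal A}[\Theta_n;\Lambda\ge e^{-3t}]\le4s+4e^{3t}\,\mathrm E(\Theta_n-s)_+.$$
Take $s=3C_0t$. Then (5.4) and Markov's inequality for $h$ yield
$$\limsup_nQ_n^{\mathcal A}(\Lambda\le e^{-2t})\le\frac CM+\frac{Ce^{2M}}t.$$
Let $t\to\infty$ and then $M\to\infty$. It follows that $1/\Lambda$ is tight under $Q_n^{\mathcal A}$, which is the reverse contiguity. □

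### 5.2. Proofs of the theorems on arbitrary classes

**Proof of Theorem 3.1.** The laws $Q_{n,F}$ and $S_{n,F}$ are the images of $Q_n$ and $S_n$ under the same map, so we may work on the uniform scale.

Use the single cell $A=(\delta,1-\delta)$, and let $G=\{N_1=n\}$. By Lemmas 3.1 and 3.2 and by (3.3),
$$\mathrm E[h(Y);G]\le\sum_m\mathrm E\xi_n(e_m)^2\le4K(\delta).$$
For $\delta=0$ this is the first assertion.

In general $Q_n(G^c)\le2n\delta$. On $G\cap\{R=r\}$, the density of $Q_n^{\mathcal A}$ is $n!\,Q_n(G,R=r)(1-2\delta)^{-n}$. This is at most twice the density $n!\,Q_n(R=r)$ of $S_n$. Integrate (5.1) over $G$, with $t=\log(1/\int\phi\,dS_n)$. We obtain
$$\int\phi\,dQ_n\le\Phi\Big(\int\phi\,dS_n\Big).$$

For a given rule and a given $F$, let $\phi(u)$ be the expected loss when the data are $(F^{-1}(u_i))_{i\le n}$. Apply the last inequality to $\phi$ and to $1-\phi$. The function $\Phi$ is continuous and increasing, and the minimax risk of $\{S_{n,F}\}$ is $r_n^{\rm iid}$. This gives (3.4). □

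**Proof of Theorem 3.2.** If $\tau<\infty$, Lemmas 3.1 and 3.2 give $\mathrm{KL}(Q_n\|S_n)\le3\tau/(1-\rho)$, and Proposition 3.1 gives (iii).

Assume (iii), and define $\phi_n$ from a rule and a distribution as in the preceding proof. If one minimax risk tends to 0, take nearly minimax rules for it and apply contiguity to $\phi_n$, for an arbitrary sequence of distributions. If one minimax risk tends to 1, take arbitrary rules, choose distributions at which their risks tend to 1, and apply contiguity to $1-\phi_n$. This proves (iv).

The last assertion of the theorem contradicts each of (ii), (iii) and (iv), so it only remains to prove that assertion. In Steps 1–3 we assume that $\|Q_n-S_n\|\le1-\eta$ along a subsequence, with $\eta>0$, and deduce that $\tau<\infty$.

*Step 1: Gaussian limits.* Suppose that a finite vector of statistics has limit laws $N(0,\Sigma_Q)$ under $Q_n$ and $N(0,\Sigma_S)$ under $S_n$. By lower semicontinuity of total variation, the Hellinger affinity of the two limits is at least $\eta$. The matrices therefore have the same range, and their relative eigenvalues satisfy
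$$\prod_j\Big(\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\Big)^{1/2}\ge\eta.$$
Hence the $\lambda_j$ are bounded away from 0 and $\infty$, and $\sum_j(\lambda_j-1)^2$ is bounded. With $C$ depending only on $\eta$,
$$C^{-1}\Sigma_S\le\Sigma_Q\le C\Sigma_S,\qquad\|\Sigma_Q-\Sigma_S\|_{\rm HS}\le C\|\Sigma_S\|_{\rm op}.\tag{5.5}$$

*Step 2: the order statistics.* For $a\in L_2^0$, put $\mathbb G_n(a)=n^{-1/2}\sum_ia(U_i)$. Under $S_n$ this is asymptotically normal with variance $\|a\|^2$. If $a=(1-T)\phi$ with $\phi\in L_2^0$, the martingale central limit theorem shows that under $Q_n$ it is asymptotically normal with variance $\|\phi\|^2-\|T\phi\|^2$. By (5.5),
$$C^{-1}(1-T)^2\le1-T^2\le C(1-T)^2\qquad\text{on }L_2^0.$$
Apart from the possible point 1, the spectrum of $T$ thus lies in a compact subset of $(-1,1)$. An isolated spectral point 1 would be an eigenvalue, which $c>0$ excludes. Hence $\rho<1$.

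The limiting covariance operator of $\mathbb G_n$ under $Q_n$ is then $\Gamma=(1+T)(1-T)^{-1}$. By (5.5), the finite-dimensional compressions of $\Gamma-1=2T(1-T)^{-1}$ have uniformly bounded Hilbert–Schmidt norms. So $T$ is Hilbert–Schmidt.

In particular, the $m$-step transition density converges to 1 geometrically in $L_2((0,1)^2)$, and the chain is geometrically $\beta$-mixing. The process $\mathbb F_n(u)=\sqrt n(\hat F_n(u)-u)$ therefore converges weakly, in the supremum norm, to a continuous Gaussian process (Doukhan *et al.* 1995).

*Step 3: the ranks.* For $g\in C_c^\infty((0,1)^2)$, put
$$\mathbb Z_n(g)=n^{-1/2}\sum_{i<n}\{g(U_i,U_{i+1})-\mathrm Eg(U_1,U_2)\}.$$
Define $\hat{\mathbb Z}_n(g)$ in the same way, with the same centring but with $R_i/n=U_i+n^{-1/2}\mathbb F_n(U_i)$ in place of $U_i$. We use the classical linearization of rank statistics. Taylor's formula, the asymptotic equicontinuity of $\mathbb F_n$ and the ergodic theorem give, under $Q_n$,
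$$\hat{\mathbb Z}_n(g)=\mathbb Z_n(g)+\iint\{g_1\mathbb F_n(u)+g_2\mathbb F_n(v)\}\,c\,du\,dv+o_P(1).$$

The integral equals $\mathbb G_n(\psi)$, where
$$\psi(t)=\iint\{g_1(1_{\{t\le u\}}-u)+g_2(1_{\{t\le v\}}-v)\}\,c\,du\,dv.$$
For $\alpha\in H$, integration by parts yields
$$\langle\psi,\alpha'\rangle=\iint\{g_1\alpha(u)+g_2\alpha(v)\}\,c=-\iint g\,\{\alpha'(u)+\alpha'(v)+D\alpha\}\,c.$$
Thus $\psi=-Vg-Bg$, where $Vg$ and $Bg$ are the elements of $L_2^0$ defined by
$$\langle Vg,a\rangle=\iint g\,\{a(u)+a(v)\}\,c,\qquad\langle Bg,\alpha'\rangle=\iint g\,D\alpha\;c.$$
Clearly $\|Vg\|\le2\|g\|_c$. Under $Q_n$, all these statistics have joint Gaussian limits, which satisfy
$$\hat{\mathbb Z}(g)=\mathbb Z(g)-\mathbb G(Vg+Bg).\tag{5.6}$$
Under $S_n$, the process $\hat{\mathbb Z}_n$ has the same law as under $Q_n$, but it is independent of $\mathbb G_n$.

Consider the statistic $\hat{\mathbb Z}_n(g)+\mathbb G_n(Bg)$. By (5.3) and (5.6), its limiting variance under $Q_n$ is at most $C\|g\|_c^2$. Under $S_n$ it is at least $\|Bg\|^2$. By (5.5), $B$ extends to a bounded operator on $L_2(c)$. It follows that $\operatorname{var}\hat{\mathbb Z}(g)\le C\|g\|_c^2$.

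Summing covariances and using reversibility, we find
$$\operatorname{cov}(\mathbb Z(g),\mathbb G(a))=\langle Vg,(1-T)^{-1}a\rangle.$$
By (5.6), the limiting covariance of $\hat{\mathbb Z}_n(g)$ and $\mathbb G_n(a)$ under $Q_n$ is therefore $-\langle\Omega g,a\rangle$, where
$$\Omega=T(1-T)^{-1}V+\Gamma B.$$
Under $S_n$ it is zero.

Choose an orthonormal basis $(g^{(i)})$ of $L_2(c)$ within $C_c^\infty((0,1)^2)$, and an orthonormal basis $(a_j)$ of $L_2^0$. Apply (5.5) to finitely many of the statistics $\hat{\mathbb Z}_n(g^{(i)})$ and $\mathbb G_n(a_j)$. Since $\|\Sigma_S\|_{\rm op}\le C$, we get $\sum_{i,j}\langle\Omega g^{(i)},a_j\rangle^2\le C$.

So $\Omega$ is Hilbert–Schmidt. As $T$ is Hilbert–Schmidt and $\Gamma$ is invertible, $B$ is Hilbert–Schmidt too. Testing against $C_c^\infty$ shows that $B^*\alpha'=D\alpha$. Hence $\tau=\|B\|_{\rm HS}^2<\infty$.

*Step 4: a separating decision problem.* Let $\tau=\infty$. By Steps 1–3, there are sets $E_n$ with $Q_n(E_n)\to1$ and $S_n(E_n)\to0$. Put $\epsilon_n=S_n(E_n)^{1/2}+1/n$.

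Delete from $E_n$ all rank patterns $r$ with $S_n(E_n\mid R=r)>\epsilon_n$. Their total probability is at most $\epsilon_n$ under $S_n$, and hence under $Q_n$. Approximate the remaining set by cubes of a sufficiently fine grid. This gives an integer $m\ge n^3$ and a set $\mathcal B\subset\{1,\dots,m\}^n$ of vectors with distinct entries such that
$$Q_n\big((\lceil mU_i\rceil)_{i\le n}\in\mathcal B\big)\to1,\qquad \frac{n!}{m^n}\,\#\{j\in\mathcal B:\ j\text{ has ranks }r\}\le2\epsilon_n\quad\text{for all }r.\tag{5.7}$$

For positive integers $z_1<\dots<z_m$, let $F_z$ be uniform on $\bigcup_j(z_j-1,z_j]$. These distributions form our class. An action is a vector in $\mathbb N^n$. It has loss 0 if it equals $(z_{j_1},\dots,z_{j_n})$ for some $j\in\mathcal B$, and loss 1 otherwise. By (5.7), the action $(\lceil X_i\rceil)_{i\le n}$ shows that $r_n^{\rm dep}\to0$.

For i.i.d. data, the set $\mathcal Z=\{\lceil X_i'\rceil:i\le n\}$ is sufficient. It has $n$ elements, except with probability at most $n^2/m\le1/n$. Fix a randomized rule based on $\mathcal Z$. For $|\mathcal Z|=n$, let $p_r(\mathcal Z)$ be the probability that the rule returns the elements of $\mathcal Z$ arranged with ranks $r$.

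Ramsey's theorem states that every finite colouring of the $n$-subsets of $\mathbb N$ is constant on the $n$-subsets of some infinite set. Hence there is an infinite $\mathbb N'\subseteq\mathbb N$ on whose $n$-subsets the vector $(p_r(\mathcal Z))_r$ stays within $\ell_1$-distance $1/n$ of a fixed subprobability vector. For every $z\subset\mathbb N'$, (5.7) then bounds the probability of succeeding with a rearrangement of an $n$-element set $\mathcal Z$ by $2\epsilon_n+1/n$.

When $|\mathcal Z|=n$, every other successful action must contain an element of $z\setminus\mathcal Z$. Choose $z$ uniformly among the $m$-subsets of the first $M$ elements of $\mathbb N'$. Given $\mathcal Z$, a specified integer outside $\mathcal Z$ belongs to $z$ with probability at most $m/(M-n)$. This is at most $1/n$ for large $M$.

For some $z$, the rule therefore succeeds with probability at most $2\epsilon_n+3/n$. Hence $r_n^{\rm iid}\to1$. □

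**Proof of Corollary 3.1.** Apply (3.5) to the losses $1_{\{d>t\psi_n\}}$. The last assertion follows by taking $t=\kappa\pm\epsilon$ and letting $\epsilon\to0$. □

**Proof of Theorem 3.3.** Assume contiguity, and take $\varepsilon<u\wedge(1-u)$. Let $M_n\to\infty$ with $M_n=o(\sqrt n)$. For large $n$, the event $\{\sqrt n\,|\hat F_n(u)-u|>M_n\}$ is determined by the trimmed data. Its probability tends to 0 under $S_n$, and hence under $Q_n$. This gives (3.6).

Conversely, assume (3.6). Put $\delta=\varepsilon/2$ and $A=(\delta,1-\delta)$. By Proposition 3.1, we may replace $Q_n$ by $Q_n^{\mathcal A}$. Let $N_-$ and $N_+$ be the numbers of observations below and above $A$. They are determined by $Y$, and $N_\pm-n\delta=O_P(\sqrt n)$.

Consider any sequence of values of $Y$ with $|N_\pm-n\delta|\le M\sqrt n$. Given the pair $(U_{(m_1)},U_{(m_2)})$, the order statistics in between are uniform order statistics, under both $Q_n^{\mathcal A}(\cdot\mid Y)$ and $S_n$. It is therefore enough to compare the two laws of this pair.

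Under $Q_n^{\mathcal A}(\cdot\mid Y)$, the pair divides $A$ in Dirichlet proportions with parameters
$$(m_1-N_-,\ m_2-m_1,\ m_1-N_+).$$
Under $S_n$, it divides $(0,1)$ in Dirichlet proportions with parameters $(m_1,m_2-m_1,m_1)$.

Centre both laws at $(\varepsilon,1-\varepsilon)$ and scale by $\sqrt n$. By Stirling's formula and Scheffé's lemma, every subsequence has a further subsequence along which both converge in total variation to non-degenerate normal laws. So they are mutually contiguous, uniformly over these values of $Y$.

Let $M\to\infty$. The joint law of $Y$ and the central order statistics under $Q_n^{\mathcal A}$ is then mutually contiguous with the product of the law of $Y$ and the i.i.d. law of those order statistics. Retaining only the ranks from $Y$ proves the contiguity assertion. The statement about risks follows as in the proof of Theorem 3.2. □

### 5.3. Proof of the theorem on local equivalence

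**Proof of Theorem 3.4.** If $\tau<\infty$ and the restriction on the tails is dropped, put $A=(0,1)$. By a diagonal argument, it suffices to treat $n'=\lceil(1+\epsilon)n\rceil$ for fixed $\epsilon>0$.

Divide $A$ into $k$ equal parts by points $u_0<\dots<u_k$. Put $x_j=F_n^{-1}(u_j)$, with $x_0=-\infty$ and $x_k=\infty$ if $A=(0,1)$. For $F\in\mathcal F_n$, use the cells $A_j=(F(x_{j-1}),F(x_j))$. On the scale of the data these are the known intervals $(x_{j-1},x_j]$. We regard $Y$ and $Q_n^{\mathcal A}$ on that scale, and write $Q_{n,F}^{\mathcal A}$. The bounds in Steps 1 and 2 are uniform in $F$, and they also hold for sample size $n'$.

*Step 1: replacement within cells.* By the ergodic theorem, $N_j\ge n|A_j|/2$ for all $j$, with probability tending to 1. Lemma 3.1, together with the inequalities of Pinsker and Jensen, gives
$$\|Q_{n,F}-Q_{n,F}^{\mathcal A}\|\le\Big(\sum_{j,m}\mathrm E\xi_n(e_{jm})^2\Big)^{1/2}+o(1).$$
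If $\bar A\subset(0,1)$, the sum is at most $\max_j|A_j|\int_AI$, by Lemma 3.2 and (3.3).

If $\tau<\infty$, the sum is at most $C\|D\Pi\|_{\rm HS}^2$, where $\Pi$ is the orthogonal projection of $H$ onto $\bigoplus_jH(A_j)$. The function $\Pi\alpha$ is $\alpha$ minus its piecewise linear interpolant, so $\Pi\alpha\to0$ in $H$ as the mesh tends to 0. Since $D$ is Hilbert–Schmidt, $\|D\Pi\|_{\rm HS}\to0$ as well.

In both cases,
$$\|Q_{n,F}-Q_{n,F}^{\mathcal A}\|\le\eta_k+o(1),\qquad\text{where }\eta_k\to0\text{ as }k\to\infty.\tag{5.8}$$

*Step 2: $Y$ is asymptotically ancillary.* Use fixed smooth bumps around $u_1,\dots,u_{k-1}$ to choose $\alpha$, supported in a fixed compact subset of $A$, with
$$\alpha(u_j)=F(x_j)-u_j,\qquad\|\alpha\|_\infty+\|\alpha'\|_\infty=O(\gamma_n).$$
Put $\Psi_s(u)=u+s\alpha(u)$ for $0\le s\le1$. For large $n$ these maps are increasing diffeomorphisms. Under $F$, the statistic $Y$ is the same function of $(\Psi_1^{-1}(U_i))$ as it is of $(U_i)$ under $F_n$.

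The vector $(\Psi_s^{-1}(U_i))$ has density
$$q^{(s)}(u)=q_n(\Psi_s(u_1),\dots,\Psi_s(u_n))\prod_i\Psi_s'(u_i).$$
Put $\alpha_s=\alpha\circ\Psi_s^{-1}$. Differentiating in $s$ and changing variables, we get
$$\int|\partial_sq^{(s)}|=\mathrm E\Big|\alpha_s'(U_1)+\sum_{i<n}\{\alpha_s'(U_{i+1})+D\alpha_s(U_i,U_{i+1})\}\Big|.$$
By (5.2), the summands are martingale differences. Their variances are $O(\gamma_n^2)$, because $I$ is locally integrable. Integrating over $s$ shows that the laws of $Y$ under $F$ and under $F_n$ differ by $O(\sqrt n\gamma_n)=o(1)$ in total variation.

*Step 3: the kernels.* Given $n'$ i.i.d. observations, simulate $Y$ for sample size $n$ under $F_n$. Fill cell $j$, in the prescribed order, with the first $N_j$ observations that fall into it. There are enough of them with probability tending to 1. By Step 2 and (5.8), the resulting law is within $\eta_k+o(1)$ of $Q_{n,F}$.

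Given $n'$ dependent observations, simulate an i.i.d. sample of size $n$ from $F_n$. Keep the simulated points that lie in no cell. Replace each of the others by an observation drawn at random, without replacement, from the same cell. Again there are enough with probability tending to 1.

By (5.8), we may suppose that the data have law $Q_{n',F}^{\mathcal A}$, at the cost of an error $\eta_k+o(1)$. Up to an error $o(1)$, the output is then an i.i.d. sample from the distribution with the cell probabilities of $F_n$ and the conditional laws of $F$. Its squared Hellinger distance from $F$ is $O(\gamma_n^2)=o(1/n)$. The resulting law is therefore within $\eta_k+o(1)$ of $P_{n,F}$.

Letting $k\to\infty$ completes the proof. □

### 5.4. Proof of the theorem on diffusion processes

**Proof of Theorem 4.1.** The transition density of $Z$ has the form $k_t(x,y)f_0(y)$. The function $k_t$ is symmetric, positive and jointly continuous, and it solves the backward equation in each variable (Itô and McKean 1965, Section 4.11). We have $c(F_0(x),F_0(y))=k_\Delta(x,y)$, and therefore
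$$I(F_0(x))=\frac{i(x)}{f_0(x)^2},\qquad\text{where }i(x)=\int\frac{(\partial_xk_\Delta(x,y))^2}{k_\Delta(x,y)}f_0(y)\,dy.\tag{5.9}$$

(a) Let $w\ge0$ solve $\partial_tw=\frac12w''+bw'$, and fix $x_0\in J$. The parabolic Harnack inequality (Moser 1964) bounds $w$ on $[\Delta/2,\Delta]\times J'$ by $Cw(2\Delta,x_0)$, for each compact interval $J'\subset J$. The interior Schauder estimate (Friedman 1964) gives the same bound for $|w''(\Delta,\cdot)|$ on smaller intervals. Hence, locally uniformly in $x$ and for all $y$,
$$k_\Delta(x,y)+|\partial_x^2k_\Delta(x,y)|\le M(y):=Ck_{2\Delta}(x_0,y).$$
Together with continuity and symmetry, this shows that $k_\Delta$ is jointly $C^1$.

Since $k_\Delta\ge0$, Taylor's formula gives $|\partial_xk_\Delta|\le k_\Delta/s+Ms/2$ for $0<s\le s_0$, where $s_0$ does not depend on $y$. Taking $s=s_0(k_\Delta/M)^{1/2}$ yields $(\partial_xk_\Delta)^2/k_\Delta\le CM(y)$. As $\int Mf_0<\infty$, the function $i$ is locally bounded.

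(b) We use coupling by change of measure (Arnaudon *et al.* 2006). For $x<x'$, let $Z^x$ and $Z^{x'}$ solve (4.1) with the same Brownian motion. Let $\tilde Z$ start at $x'$ and have the additional drift $-\theta$, where $\theta=(L+1/\Delta)(x'-x)$, until it meets $Z^x$. From then on it follows $Z^x$.

By comparison, $Z^x\le\tilde Z\le Z^{x'}$, so $\tilde Z$ stays in $J$. Before the meeting, the derivative of $\tilde Z-Z^x$ is at most
$$L(\tilde Z-Z^x)-\theta\le-(x'-x)/\Delta.$$
Hence $\tilde Z_\Delta=Z_\Delta^x$. By Girsanov's theorem, the divergence of the law of $Z_\Delta^x$ from that of $Z_\Delta^{x'}$ is at most $\theta^2\Delta/2$. Therefore
$$\int\big(k_\Delta(x,y)^{1/2}-k_\Delta(x',y)^{1/2}\big)^2f_0(y)\,dy\le\theta^2\Delta/2.$$
Fatou's lemma gives $i(x)\le2(1+L\Delta)^2/\Delta$, and (4.2) follows from (5.9). For $\delta=0$, finiteness of the integral in (4.2) is Feller's condition for both inaccessible endpoints to be entrance boundaries.

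For the spectral assertions we use the standard test functions for Hardy's inequality. Put
$$y_j=F_0^{-1}(2^{-j}),\qquad\omega_j=2^{-j}\int_{y_{j+1}}^{y_j}\frac{dx}{f_0},\qquad j\ge1.$$
The interval $(y_{j+1},y_j)$ contributes at most $\omega_j$ to the integral in (4.2).

Let $\phi_j$ equal 1 to the left of this interval and 0 to its right, with derivative proportional to $1/f_0$ inside. Then
$$\operatorname{var}\phi_j\ge2^{-j-2},\qquad\tfrac12\int(\phi_j')^2f_0=2^{-j-1}/\omega_j.$$
A spectral gap $\lambda$ thus gives $\omega_j\le2/\lambda$. The normalized $\phi_j$ tend weakly to 0. If the resolvent is compact, their energies must therefore diverge, and so $\omega_j\to0$. Sum over $j\le\log_2(1/\delta)$, and treat the right tail in the same way.

(c) Let $|b'|\le L$, and suppose that $\tau<\infty$. By Lemma 3.2, $T$ is compact on $L_2(0,1)$. The chain is stochastically monotone, and $u^{-1/2}1_{(0,4u)}$ tends weakly to 0 as $u\to0$. Hence
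$$\Pr(U_2\le4u\mid U_1=u)\le u^{-1}\langle1_{(0,u)},T1_{(0,4u)}\rangle\to0.\tag{5.10}$$

Let $s_x=\partial_x\log k_\Delta(x,y)$, evaluated at $y=Z_\Delta^x$. Let $\vartheta(x)$ be the solution at time $\Delta$ of $\dot z=b(z)$ with $z(0)=x$. Gronwall's inequality gives
$$|Z_\Delta^x-\vartheta(x)|\le e^{L\Delta}\sup_{t\le\Delta}|W_t|,\qquad Z_\Delta^{x'}-Z_\Delta^x\ge e^{-L\Delta}(x'-x)\quad(x<x').$$
By part (b), $\mathrm Es_x^2\le C$. Fubini's theorem therefore shows that, for almost every $x$, we have $\mathrm Es_x=0$ and
$$e^{-L\Delta}\le\frac{d}{dx}\mathrm EZ_\Delta^x=\mathrm E\big[s_x(Z_\Delta^x-\vartheta(x))\big].$$

Put $G_x=\{F_0(Z_\Delta^x)>4F_0(x)\}$. By Hölder's inequality, the last expression is at most
$$C\,\mathrm E[s_x^2;G_x]^{1/2}+C\Pr(G_x^c)^{1/4}.$$
By (5.10), there are $x_1\ge1$ and $\eta>0$ such that $\mathrm E[s_x^2;G_x]\ge\eta$ for almost all $x\le-x_1$.

For $v>4u$, minimizing over $\ell_2$ shows that the expression in braces in (3.2) is at least
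$$\Big(1-\frac{u(1-v)}{v(1-u)}\Big)u(1-u)\ell_1^2\ge\tfrac34\,u(1-u)\ell_1^2.$$
Consequently,
$$\tau\ge\frac{3\eta}4\int_{-\infty}^{-x_1}\frac{F_0(1-F_0)}{f_0}\,dx.$$

Finally, $|f_0'/f_0|\le C(1+|x|)$. For $x\le-1$ this gives
$$F_0(x)\ge\int_{x-1/|x|}^xf_0\ge\frac{f_0(x)}{C|x|}.$$
The integral in the lower bound for $\tau$ therefore diverges, a contradiction. □

## References

Amorino, C. and Gloter, A. (2022) Estimation of the invariant density for discretely observed diffusion processes: impact of the sampling and of the asynchronicity. arXiv:2203.01055.

Arnaudon, M., Thalmaier, A. and Wang, F.-Y. (2006) Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, **130**, 223–233.

Bai, Z. and Hsing, T. (2005) The broken sample problem. *Probab. Theory Related Fields*, **131**, 528–552.

Bibbona, E., Sacerdote, L. and Torre, E. (2016) A copula-based method to build diffusion models with prescribed marginal and serial dependence. *Methodol. Comput. Appl. Probab.*, **18**, 765–783.

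Brown, L.D. and Zhang, C.-H. (1998) Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, **26**, 279–287.

Bu, R., Hadri, K. and Kristensen, D. (2021) Diffusion copulas: identification and estimation. *J. Econometrics*, **221**, 616–643.

Butucea, C. and Neumann, M.H. (2005) Exact asymptotics for estimating the marginal density of discretely observed diffusion processes. *Bernoulli*, **11**, 411–444.

Chen, X., Wu, W.B. and Yi, Y. (2009) Efficient estimation of copula-based semiparametric Markov models. *Ann. Statist.*, **37**, 4214–4253.

Dalalyan, A. and Reiß, M. (2007) Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields*, **137**, 25–47.

Döring, M. and Stannat, W. (2009) The logarithmic Sobolev inequality for the Wasserstein diffusion. *Probab. Theory Related Fields*, **145**, 189–209.

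Doukhan, P., Massart, P. and Rio, E. (1995) Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.*, **31**, 393–427.

Friedman, A. (1964) *Partial Differential Equations of Parabolic Type*. Englewood Cliffs, NJ: Prentice-Hall.

Genon-Catalot, V. and Larédo, C. (2014) Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments. *Ann. Statist.*, **42**, 1145–1165.

Gordin, M.I. and Lifšic, B.A. (1978) The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.*, **19**, 392–394.

Gross, L. (1975) Logarithmic Sobolev inequalities. *Amer. J. Math.*, **97**, 1061–1083.

Han, Y. and Niles-Weed, J. (2024) Approximate independence of permutation mixtures. arXiv:2408.09341.

Iman, R.L. and Conover, W.J. (1982) A distribution-free approach to inducing rank correlation among input variables. *Comm. Statist. Simulation Comput.*, **11**, 311–334.

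Itô, K. and McKean, H.P. (1965) *Diffusion Processes and Their Sample Paths*. Berlin: Springer-Verlag.

Jiao, S., Wu, Y. and Xu, J. (2025) The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

Korostelev, A.P. and Nussbaum, M. (1999) The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli*, **5**, 1099–1118.

Lyons, T.J. and Zheng, W.A. (1988) A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, **157–158**, 249–271.

Moran, S., Snir, M. and Manber, U. (1985) Applications of Ramsey's theorem to decision tree complexity. *J. Assoc. Comput. Mach.*, **32**, 938–949.

Moser, J. (1964) A Harnack inequality for parabolic differential equations. *Comm. Pure Appl. Math.*, **17**, 101–134.

Neumann, M.H. (1998) Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Ann. Statist.*, **26**, 2014–2048.

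Nussbaum, M. (1996) Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, **24**, 2399–2430.

Pinsky, R.G. (2019) Kemeny's constant for one-dimensional diffusions. arXiv:1903.12005.

Saavedra, A. and Cao, R. (1999) Rate of convergence of a convolution-type estimator of the marginal density of a MA(1) process. *Stochastic Process. Appl.*, **80**, 129–155.
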